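# A (7/8, 2/π)-Approximation Algorithm for MAX {2,3}-SAT with a Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of an additional linear objective an algorithm can secure while keeping the optimal ratio 7/8 for MAX 3SAT. Let $w(x)$ be the weight satisfied by $x\in\{-1,1\}^n$ in a formula whose clauses have length two or three, and let $\ell(x)=\sum_i\ell_ix_i$. We give a randomized polynomial-time algorithm whose output $X$ satisfies, up to an arbitrarily small additive error,
$$\mathbb E[w(X)+\ell(X)]\ \ge\ \max_y\Big[\tfrac78\,w(y)+\tfrac2\pi\,\ell(y)\Big].$$

Assuming the Unique Games Conjecture and $NP\ne RP$, the constant $2/\pi$ is optimal, even if all clauses have length three. Under the same assumptions, raising it by a small $\gamma$ lowers the best achievable ratio on the clauses by $\Theta(\gamma^2)$.

The analysis rests on a new sharp inequality for volumes of spherical tetrahedra. This inequality also gives a short proof, with no computer search, of the conjecture of Karloff and Zwick that Zwick settled by interval arithmetic.

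## 1 Introduction

The approximability of MAX 3SAT is known exactly. Håstad [Hås01] showed that a ratio above 7/8 is NP-hard to achieve. Karloff and Zwick [KZ97], building on Goemans and Williamson [GW95], proposed a semidefinite relaxation and rounded it with a random hyperplane. They obtained the ratio 7/8 for satisfiable instances, with a computer-assisted proof, and conjectured it for all instances. Zwick [Zwi02] proved the conjecture, again by computer. Brakensiek, Huang, Potechin and Zwick [BHPZ26] recently showed that 7/8 cannot be achieved for MAX 5SAT, assuming the Unique Games Conjecture (UGC) of Khot [Kho02].

On MAX E3SAT, where every clause has length exactly three, the Karloff–Zwick algorithm has the same ratio as a random assignment. Its output, however, is correlated with the solution of the relaxation, while a random assignment is correlated with nothing. How much of this correlation can be put to use without losing the 7/8?

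We measure it by adding a linear objective $\ell$, which may express costs of the variables or agreement with a preferred assignment. An $(\alpha,\beta)$-approximation algorithm competes with $\alpha w(y)+\beta\ell(y)$ for every assignment $y$. This notion comes from submodular maximization; see Sviridenko, Vondrák and Ward [SVW17] and Bodek and Feldman [BF22]. A random assignment is a $(7/8,0)$-approximation for MAX E3SAT. We know of no earlier $(7/8,\beta)$-approximation with $\beta>0$.

The difficulty is that a random hyperplane turns a bias $b_i$ in the relaxation into the expectation $\frac2\pi\arcsin b_i$. The terms $\ell_ib_i$ may have both signs, so $\sum\ell_ib_i$ may be positive while $\sum\ell_i\arcsin b_i$ is negative. We need expectations that are linear in the biases. Raghavendra and Tan [RT12] and Austrin, Benabbas and Georgiou [ABG16] used such roundings for bisection problems with two variables per constraint. For clauses of length three, the hyperplane analysis is tight and leaves no obvious room for a correction.

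In this paper we show that the answer is $2/\pi$. Our algorithm rounds with a hyperplane and then *forgets* the values of all variables whose bias exceeds a random threshold in absolute value. This makes every expectation exactly $\frac2\pi b_i$, and every clause of length two or three keeps the ratio 7/8. Randomly perturbing the output of hyperplane rounding is an idea of Andersson and Engebretsen [AE98]. Here the perturbation depends on the bias and is correlated across the variables.

To pay for the forgotten values we need a stable form of the Karloff–Zwick inequality. Four great spheres in general position cut $S^3$ into sixteen spherical tetrahedra, which fall into two parity classes. We prove that if two of the spheres meet at an angle $\theta$, then each class contains a tetrahedron of volume at most $\theta(\pi-\theta)/2$. The Karloff–Zwick conjecture follows from this in about a page.

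We also show that $2/\pi$ cannot be improved, assuming UGC and $NP\neq RP$. The reduction follows Khot, Kindler, Mossel and O'Donnell [KKMO07]. Raghavendra's theorem [Rag08] identifies thresholds of this kind with integrality gaps, but does not evaluate them. A proof of UGC was recently announced [Ope26]; we keep it as an explicit assumption.

## 2 MAX 3SAT with a Linear Objective

Assignments are vectors in $\{-1,1\}^n$, with $1$ representing TRUE. An instance consists of clauses $C$ with weights $w_C\ge0$, and a function $\ell(x)=\sum_i\ell_ix_i$ whose coefficients have arbitrary signs. The literals of a clause involve distinct variables. We write $w(x)$ for the total weight of the clauses satisfied by $x$. In MAX {2,3}-SAT every clause has length two or three.

A randomized algorithm is an *$(\alpha,\beta)$-approximation* if, given an instance and $\epsilon>0$, it runs in time polynomial in the input size and $\log(1/\epsilon)$, and its output $X$ satisfies
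$$\mathbb E[w(X)+\ell(X)]\ \ge\ \max_y\,[\alpha\,w(y)+\beta\,\ell(y)]-\epsilon .$$

**Theorem 2.1** *MAX {2,3}-SAT has a $(\frac78,\frac2\pi)$-approximation. For $0<\gamma<1/300$ it also has a $(\frac78-64000\gamma^2,\ \frac2\pi+\gamma)$-approximation.*

**Theorem 2.2** *Assume UGC and $NP\ne RP$, and let $0<\gamma\le1-\frac2\pi$. Then MAX E3SAT has no $(\alpha,\frac2\pi+\gamma)$-approximation with $\alpha>\frac78-\frac{\gamma^2}{50}$.*

**Corollary 2.3** *Assume UGC and $NP\neq RP$, and let $0\le\beta\le1$. MAX E3SAT has a $(\frac78,\beta)$-approximation if and only if $\beta\le\frac2\pi$. If clauses of length one are also allowed, there is no $(\frac78,\beta)$-approximation for any such $\beta$.*

Throughout the paper,
$$a=\frac2\pi,\qquad s(t)=a\arcsin t,\qquad q(t)=\frac{t}{\arcsin t},\qquad \kappa(t)=\frac1{q(t)}-1,$$
with $q(0)=1$. The function $q$ is even, decreases from $1$ to $a$ on $[0,1]$, and satisfies $q(t)s(t)=at$.

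## 3 The New Approximation Algorithm

We use the relaxation of [KZ97], with the triangle inequalities. There is a unit vector $v_0$ representing FALSE and a unit vector $v_i$ for each variable. A negated variable gets the vector $-v_i$. The *bias* of $x_i$ is $b_i=-v_0\cdot v_i$.

A clause whose literals have the vectors $v_1,v_2,v_3$ has the value
$$z_C=\min\Big\{1,\ \min_{\{i,j,k\}=\{1,2,3\}}\Big(1-\frac{(v_0+v_k)\cdot(v_i+v_j)}4\Big)\Big\}.$$
A clause whose literals have the vectors $v_1,v_2$ has the value
$$z_C=\frac{3-v_0\cdot v_1-v_0\cdot v_2-v_1\cdot v_2}4 .$$
We require $v\cdot v'+v\cdot v''+v'\cdot v''\ge-1$ for all $v,v',v''\in\{\pm v_0,\dots,\pm v_n\}$. It follows that $0\le z_C\le1$.

We maximize $\alpha\sum_Cw_Cz_C+\beta\sum_i\ell_ib_i$, where $(\alpha,\beta)$ is the desired guarantee. This is a semidefinite program. Taking $v_i=-y_iv_0$ shows that its value is at least $\alpha w(y)+\beta\ell(y)$ for every assignment $y$. The error $\epsilon$ in Section 2 absorbs the finite precision of solving and rounding, which we ignore from now on.

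The rounding has two steps.

1. Choose a random hyperplane through the origin. Set $X_i=1$ if it separates $v_i$ from $v_0$, and $X_i=-1$ otherwise.
2. Choose one number $\tau$ uniformly in $[0,1]$. For every $i$ with $q(b_i)<\tau$, replace $X_i$ by an independent uniform sign.

After the first step $\mathbb EX_i=s(b_i)$. The value survives the second step with probability $q(b_i)$, so at the end
$$\mathbb EX_i=a\,b_i .\tag{1}$$

It matters that all variables share the threshold. Suppose that $v_1=-v_0$, $v_2=v_3$ and $v_0\cdot v_2=0.9$, so that $z_C=1$. With independent thresholds the clause would fail with probability $(1-a)(1+1.8a+q(0.9)^2)/8>0.1268$.

## 4 The Performance of the Algorithm

For a clause $C$, let $r$ be the largest absolute bias of its variables.

**Theorem 4.1** *The rounding satisfies every clause $C$ of length two or three with probability at least $\frac78z_C+\frac{r^2}{4000}$.*

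**Proof of Theorem 2.1:** The first statement follows from (1) and Theorem 4.1.

For the second, add a third step. Independently for each $i$, overwrite $X_i$ by $\operatorname{sgn}b_i$ with probability $\gamma|b_i|/(1-a|b_i|)\le3\gamma|b_i|$. Then $\mathbb EX_i=(a+\gamma)b_i$. A clause is left untouched with probability at least $1-9\gamma r$, independently of the first two steps. It is therefore satisfied with probability at least
$$z_C\Big(\frac78+\frac{r^2}{4000}\Big)(1-9\gamma r)\ \ge\ z_C\Big(\frac78+\frac{r^2}{4000}-8\gamma r\Big)\ \ge\ z_C\Big(\frac78-64000\gamma^2\Big).\qquad\square$$

We now prove Theorem 4.1, starting with the easier case. Let $v_1,v_2,\dots$ be the vectors of the literals of $C$, and put
$$\rho_{ij}=v_i\cdot v_j,\qquad\sigma_{ij}=s(\rho_{ij}),\qquad u_i=\rho_{0i}.$$
Number the literals so that $r=|u_1|\ge|u_2|\ge\cdots$.

### 4.1 Clauses of Length 2

Let $\rho=\rho_{12}$, $p=-u_1-u_2$ and $c=\frac78-a$, so that $0<c<0.2384$. Clearly $p\le2r$, and the triangle inequalities give $p\le1+\rho$.

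Both values survive with probability $q(r)$. Hence the clause is satisfied with probability $(3+ap-q(r)s(\rho))/4$, while $z_C=(3+p-\rho)/4$. The probability minus $\frac78z_C$ equals $\frac14(\frac38-f)$, where
$$f=q(r)s(\rho)-\tfrac78\rho+cp .$$
It is enough to show that $f\le0.374$.

* If $\rho\le0$, use $q(r)\ge a$ and $p\le1+\rho$ to get $f\le c+a(|\rho|-s(|\rho|))$. The function $t-s(t)$ is maximized on $[0,1]$ at $t=\sqrt{1-a^2}$, where it is less than $0.2106$. Thus $f<0.373$.
* If $0\le\rho\le r$, then $q(r)s(\rho)\le a\rho$, and $p\le 1+\rho$ gives $f\le c$.
* If $r\le\rho\le1$, then $f\le q(r)s(\rho)-\frac78\rho+2cr$. This bound is convex in $\rho$ and equals $cr$ at $\rho=r$. For $\rho=1$, write $r=\sin\theta$ and use the classical inequality $\frac{\sin\theta}\theta\le\frac{2+\cos\theta}3$. The bound is then at most $\frac23-\frac78+\sqrt{1/9+4c^2}<0.374$.

### 4.2 Clauses of Length 3

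Let the normal of the hyperplane be a standard Gaussian vector $g$. Put $G_i=g\cdot v_i$ and $S_i=\operatorname{sgn}G_i$, for $0\le i\le3$. Then $\mathbb ES_iS_j=\sigma_{ij}$. Let $T=\mathbb ES_0S_1S_2S_3$.

For a *pattern* $\xi\in\{-1,1\}^4$, let $\nu(\xi)=\Pr[S=\pm\xi]$. Expanding the indicator of this event gives
$$8\nu(\xi)=1+\sum_{i<j}\xi_i\xi_j\sigma_{ij}+\xi_0\xi_1\xi_2\xi_3\,T .\tag{2}$$
Similarly, $\Pr[S_i=S_j=S_k]=(1+\sigma_{ij}+\sigma_{ik}+\sigma_{jk})/4$. Call $\xi$ *even* if $\xi_0\xi_1\xi_2\xi_3=1$. Up to a global sign there are four even patterns.

**Theorem 4.2** *For any four unit vectors and any $i\ne j$,*
$$\min_{\xi\text{ even}}\nu(\xi)\ \le\ \frac{1-\sigma_{ij}^2}8 .$$

The proof is in Appendix A. For independent vectors in $\mathbb R^4$, the spherical tetrahedron with pattern $\xi$ has volume $\pi^2\nu(\xi)$, so this is the statement made in the introduction. Negating one vector exchanges the two parity classes. Equality holds for $\{i,j\}=\{0,1\}$ when $\rho_{23}=-\rho_{01}$ and the other four inner products vanish.

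The hyperplane falsifies the clause with probability $P=\nu(+,+,+,+)$. Put
$$\delta=1-z_C,\qquad R=\max_{i<j}|\rho_{ij}|,\qquad M=s(R).$$
For $\{i,j,k\}=\{1,2,3\}$, call the four numbers $u_i,u_j,\rho_{ik},\rho_{jk}$ a *cycle*. There are three cycles. By the definition of $z_C$, each has sum at most $4\delta$.

By (2), the even pattern that separates $\{0,k\}$ from $\{i,j\}$ satisfies $8\nu=8P-2\sum s(t)$, where $t$ runs over this cycle. Theorem 4.2 therefore gives
$$8P\ \le\ 1-M^2+2\max\Big\{0,\ \max_{\text{cycles}}\sum_t s(t)\Big\}.\tag{3}$$
No volumes remain on the right-hand side. To compare it with $\delta$, define $h_\lambda(t)=2s(t)-\lambda t$. We have
$$h_\lambda(t)\le\tfrac14+\tfrac34\big(\lambda-\tfrac74\big)\qquad\text{for }|t|\le1,\ \ \tfrac74\le\lambda\le\tfrac94 .\tag{4}$$
Indeed, both sides are affine in $\lambda$, so only the endpoints need checking. On $[0,1]$, convexity gives $h_\lambda\le\max\{0,2-\lambda\}$. On $[-1,0]$ the maximum is attained where $\sqrt{1-t^2}=2a/\lambda$. It is less than $0.239$ for $\lambda=\frac74$, and less than $0.622$ for $\lambda=\frac94$.

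**Lemma 4.3** *For any four unit vectors, at least one of the following holds.*

*(i) $8P\le1+7\delta-0.273R^2$.*

*(ii) Some cycle $t_1\ge t_2\ge t_3\ge t_4$ has $t_2>\frac56$, and for all $\lambda\in[\frac74,\frac94]$,*
$$8P\le4-2\lambda+4\lambda\delta+h_\lambda(t_3)+h_\lambda(t_4).$$

The lemma is derived from (3) in Appendix B. Taking $\lambda=\frac74$ and using (4), we get $8P\le1+7\delta$ in both cases. This is Conjecture 4.3 of [KZ97].

**Corollary 4.4 (Zwick [Zwi02])** *For any four unit vectors, $1-P\ge\frac78z_C$.*

We now account for the second step of the rounding. If $r=0$ it does nothing to the clause, and Corollary 4.4 applies. Assume that $r>0$.

Let $q_i=q(u_i)$, so that $q_1\le q_2\le q_3$, and let $L=\sigma_{02}+\sigma_{03}+\sigma_{23}$. As $\tau$ grows, the literals are forgotten in the order $1,2,3$. The probability $P'$ that the output falsifies the clause thus satisfies
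$$8P'=8q_1P+(q_2-q_1)(1+L)+(q_3-q_2)(1+\sigma_{03})+(1-q_3).$$
Write $\kappa=\kappa(r)$ and $\omega_i=(q_i-q_1)/(1-q_1)$, so that $0\le\omega_2\le\omega_3\le1$. Since $q_1(1+\kappa)=1$, we get $8P'-1=q_1(8P-1+\kappa Y)$, where
$$Y=\omega_2L+(\omega_3-\omega_2)\sigma_{03}=\omega_2(\sigma_{23}+\sigma_{02})+\omega_3\sigma_{03}.$$

**Lemma 4.5** *If the vectors satisfy the triangle inequalities, then*
$$8P-1+\kappa Y\le7(1+\kappa)\delta-\frac{r^2}{200}.$$

This is also proved in Appendix B. It gives $8P'\le1+7\delta-ar^2/200$, and hence $1-P'\ge\frac78z_C+\frac{r^2}{4000}$. This completes the proof of Theorem 4.1. $\square$

## 5 The Constant 2/π Is Optimal

A Unique Games instance consists of a bipartite graph on $U\cup V$, a label set $[N]$, and a permutation $\pi_{uv}$ of $[N]$ for each edge. A labeling $\Lambda$ satisfies the edge $uv$ if $\Lambda(v)=\pi_{uv}(\Lambda(u))$. UGC states that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish instances of value at least $1-\zeta$ from instances of value at most $\zeta$. We may assume that all vertices of $U$ have the same degree [KR08]. Every instance has value at least $1/N$, so we may also assume that $N\ge1/\zeta$.

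For $g:\{-1,1\}^N\to\mathbb R$, let $\operatorname{Inf}_i(g)=\sum_{S\ni i}\hat g(S)^2$. We use the Majority Is Stablest theorem.

**Theorem 5.1 (Mossel, O'Donnell and Oleszkiewicz [MOO10])** *For all $b\in(0,1)$ and $\epsilon>0$ there is an $\eta>0$ with the following property. If $g:\{-1,1\}^N\to[-1,1]$ has mean zero and all influences at most $\eta$, then $\sum_Sb^{|S|}\hat g(S)^2\le s(b)+\epsilon$.*

**Lemma 5.2** *Assume UGC. Let $b\in(0,1)$ and $\epsilon\in(0,1)$ be rational, and put $c_b=(1-s(b))/8$. Given a MAX E3SAT instance of total weight at most $1$, and a linear function $\mu$ with $|\mu|\le1$ on all assignments, it is NP-hard to distinguish between the following cases.*

*YES: some assignment has $w\ge1-4\epsilon$ and $\mu=b$.*

*NO: every assignment has $w+c_b\,\mu\le1-c_b+\epsilon$.*

**Proof:** Take $\eta\le\epsilon^3$ as in Theorem 5.1. Take $\zeta<\epsilon^2\eta^2/4$ so small that $2(1-\epsilon/2)^{1/\zeta}\le\epsilon$.

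For each $u\in U$ and $x\in\{-1,1\}^N$ there is a variable $f_u(x)$. For each $v\in V$ there is a table $g_v$ on $\{-1,1\}^N$, with $g_v(y)$ and $g_v(-y)$ being the two literals of one variable. Define $y^{uv}$ by $(y^{uv})_{\pi_{uv}(i)}=y_i$. The weight of a clause is its probability in the following experiment.

1. Choose a uniform $u\in U$, and two independent uniform neighbors $v,v'$ of $u$.
2. Choose $x$ with independent coordinates of mean $-b$, and choose $y$ uniformly.
3. Obtain $y_1$ from $y$, and $y_2$ from the coordinatewise product $xy$, by flipping each coordinate independently with probability $\epsilon/2$.
4. Output the clause $f_u(x)\vee g_v(y_1^{uv})\vee g_{v'}(y_2^{uv'})$.

Delete the clauses whose last two literals involve the same variable. Their total weight is at most $2(1-\epsilon/2)^N\le\epsilon$. Let $\mu=-\mathbb E_{u,x}f_u(x)$.

Suppose that $\Lambda$ satisfies a $1-\zeta$ fraction of the edges. Put $f_u(x)=x_{\Lambda(u)}$ and $g_v(y)=y_{\Lambda(v)}$, so that $\mu=b$. If both edges are satisfied and coordinate $i=\Lambda(u)$ is not flipped, the literals have the values $x_i$, $y_i$ and $x_iy_i$. These cannot all be $-1$. Hence $w\ge1-2\zeta-2\epsilon\ge1-4\epsilon$.

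Now suppose that the value of the game is at most $\zeta$, and fix any assignment. Restoring the deleted clauses can only increase $w$. Let $\tilde g_v(y)$ be the expectation of $g_v$ at a noisy copy of $y$, and let $g_u(y)=\mathbb E_{v\sim u}\,\tilde g_v(y^{uv})$. These functions are odd and take values in $[-1,1]$. The total influence of each is at most $\max_dd(1-\epsilon)^{2d}\le1/\epsilon$.

Call $u$ *good* if all influences of $g_u$ are at most $\eta$. If $u$ is not good, label it by an $i$ with $\operatorname{Inf}_i(g_u)>\eta$. By convexity, at least an $\eta/2$ fraction of its neighbors $v$ have $\operatorname{Inf}_{\pi_{uv}(i)}(\tilde g_v)\ge\eta/2$. Each $v$ has at most $2/(\epsilon\eta)$ coordinates of influence at least $\eta/2$; label it by a random one. If an $\epsilon$ fraction of $U$ were not good, this would satisfy an expected $\epsilon^2\eta^2/4>\zeta$ fraction of the edges. So all but an $\epsilon$ fraction of $U$ is good.

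Given $u$, the clause is false with probability
$$\tfrac18\,\mathbb E_x\big[(1-f_u(x))(1+A_u(x))\big],\qquad\text{where }A_u(x)=\mathbb E_y\,g_u(y)g_u(xy)=\sum_S\hat g_u(S)^2\prod_{i\in S}x_i .$$
Let $u$ be good. Only sets of odd size occur, so Theorem 5.1 gives $\mathbb EA_u\ge-s(b)-\epsilon$. Changing $x_i$ changes $A_u$ by at most $2\operatorname{Inf}_i(g_u)$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}A_u\le\sum_i\operatorname{Inf}_i(g_u)^2\le\eta/\epsilon\le\epsilon^2 .$$
Thus, whatever $f_u$ is,
$$\mathbb E_x\big[(1-f_u)(1+A_u)\big]\ge(1-\mathbb E_xf_u)(1-s(b))-4\epsilon .$$
Averaging over $u$ loses at most another $2\epsilon$ for the vertices that are not good. We obtain $8(1-w)\ge(1+\mu)(1-s(b))-6\epsilon$, which implies the NO case. $\square$

**Proof of Theorem 2.2:** Let $\beta=a+\gamma$, and let $\ell=c'\mu$, where $c'$ is a rational within $\epsilon$ of $c_b$. In the NO case, every assignment has $w+\ell\le1-c_b+2\epsilon$. In the YES case, an $(\alpha,\beta)$-approximation achieves at least $\alpha+\beta c_bb-O(\epsilon)$ in expectation.

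The objective is bounded. So if $\alpha+\beta c_bb>1-c_b$ and $\epsilon$ is small, the algorithm exceeds the NO bound with constant probability, and $NP=RP$. By continuity in $b$, we must therefore have
$$\alpha\le1-\tfrac18(1+\beta b)(1-s(b))\qquad\text{for all }b\in(0,1).$$
Since $s(b)\le ab+(1-a)b^3\le b$, we have $(1+\beta b)(1-s(b))\ge1+\gamma b-1.37b^2$. Taking $b=\gamma/3$ gives $\alpha\le\frac78-\frac{\gamma^2}{50}$. $\square$

**Proof of Corollary 2.3:** For $\beta\le a$, solve the relaxation with the coefficients $(\frac78,\beta)$. Use our rounding with probability $\beta/a$, and a uniform assignment otherwise. Then $\mathbb EX_i=\beta b_i$, and each clause of length three is satisfied with probability at least $\frac78z_C$. Theorem 2.2 excludes $\beta>a$.

Now take the single clause $x_1$, of weight $1$, and $\ell=-x_1/2$. Both assignments have $w+\ell=\frac12$. Comparing with $y_1=1$ gives $\frac78-\frac\beta2\le\frac12$. Thus clauses of length one force $\beta\ge\frac34>a$. $\square$

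## 6 Concluding Remarks

Corollary 2.3 shows that the nonlinearity of hyperplane rounding serves a purpose. Clauses of length one need a slope of at least $3/4$, while clauses of length three allow at most $2/\pi$. The function $\frac2\pi\arcsin b$ has exactly the largest allowed slope at $0$, and still reaches $1$ at $b=1$.

We have determined only the order of the loss beyond $\beta=2/\pi$, and have not optimized the constants. The exact trade-off for $2/\pi<\beta\le1$ remains open. Our hard instances are almost satisfiable, and we do not know whether Theorem 2.2 holds when $y$ is required to satisfy every clause.

## A Proof of Theorem 4.2

We use two classical facts. The first is Slepian's inequality [Sle62]: $\nu(\xi)$ is nondecreasing in each $\xi_i\xi_j\rho_{ij}$.

The second is Schläfli's differential formula, in the Gaussian form of Plackett [Pla54]. Suppose that $\rho=(\rho_{ij})$ is positive definite, let $K=\rho^{-1}$, and let $\{i,j,k,l\}=\{0,1,2,3\}$. Then
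$$\frac{\partial T}{\partial\sigma_{ij}}=s(p_{kl}),\qquad\text{where }p_{kl}=-\frac{K_{kl}}{\sqrt{K_{kk}K_{ll}}}.\tag{5}$$
Here $p_{kl}$ is the correlation of $G_k$ and $G_l$ given $G_i$ and $G_j$. Indeed, $\partial T/\partial\rho_{ij}$ is four times the density of $(G_i,G_j)$ at the origin, which is $s'(\rho_{ij})$, multiplied by $\mathbb E[S_kS_l\mid G_i=G_j=0]=s(p_{kl})$.

We may take $\{i,j\}=\{0,1\}$ in the theorem. Let $m=\min_{\xi\text{ even}}\nu(\xi)$. Among all correlation matrices with the given $\rho_{01}$, choose one that maximizes $m$. It exists by compactness, and we may assume that $m>0$.

As in Appendix B of [KZ97], we reduce to a symmetric configuration. We move in the angles instead of the inner products, because of the following consequence of (2). *If $\sigma_{02}+\sigma_{13}$ and the other four $\sigma_{ij}$ are held fixed, then $8m-T$ is constant.* The same holds for $\sigma_{03}+\sigma_{12}$.

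**Claim A.1** *The matrix $\rho$ is positive definite.*

**Proof:** Suppose that $\rho c=0$ with $c\neq0$. Then $\sum c_iG_i=0$ almost surely, so $\nu(\xi)=0$ whenever $\xi_ic_i\ge0$ for all $i$. Since $m>0$, every such $c$ has four nonzero entries, and its sign pattern $\xi$ is odd. It follows that the kernel is a line and that $|\rho_{ij}|<1$ for $i\ne j$.

Add $\xi_0\xi_2t$ to $\sigma_{02}$ and $\xi_1\xi_3t$ to $\sigma_{13}$. As $\xi$ is odd, their sum is unchanged. The derivative of $c^{\mathsf T}\rho c$ at $t=0$ is positive, so the matrix is positive definite for small $t>0$. As $t\downarrow0$, its adjugate tends to a positive multiple of $cc^{\mathsf T}$, so $p_{kl}\to-\xi_k\xi_l$. By (5),
$$\frac{dT}{dt}=\xi_0\xi_2\,s(p_{13})+\xi_1\xi_3\,s(p_{02})\ \longrightarrow\ -2\xi_0\xi_1\xi_2\xi_3=2 .$$
Thus $m$ increases, a contradiction. $\square$

**Claim A.2** *We have $\rho_{02}=\rho_{13}$ and $\rho_{03}=\rho_{12}$.*

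**Proof:** By Claim A.1 we may add a small $t$ of either sign to $\sigma_{02}$ and subtract it from $\sigma_{13}$. The derivative of $T$ must vanish, so $p_{02}=p_{13}$ by (5). Similarly $p_{03}=p_{12}$. Hence $K$, rescaled to have unit diagonal, is invariant under the permutation $(0\,1)(2\,3)$. The matrix $\rho$ is recovered from it by inverting and rescaling, so $\rho$ is invariant too. $\square$

Write $x=\rho_{02}=\rho_{13}$ and $y=\rho_{03}=\rho_{12}$. We may exchange $G_2$ and $G_3$, negate both of them, or negate $G_1$ and $G_3$. These operations preserve $m$ and $\sigma_{01}^2$. They send $(x,y)$ to $(y,x)$, $(-x,-y)$ and $(x,-y)$, respectively. We may therefore assume that $x\le y\le0$. Clearly
$$m\ \le\ \frac{1-\sigma_{01}}2\,\nu(+,+,+,+)+\frac{1+\sigma_{01}}2\,\nu(+,-,+,-).\tag{6}$$

Write $G_0=A+B$, $G_1=A-B$, $G_2=C+D$ and $G_3=C-D$. The only possibly nonzero covariances between distinct variables among $A,B,C,D$ are
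$$\operatorname{Cov}(A,C)=\frac{x+y}2,\qquad\operatorname{Cov}(B,D)=\frac{x-y}2 .$$
Now raise $x$ to $y$. Neither covariance grows in absolute value, so the matrix remains positive definite. By Slepian's inequality, the right-hand side of (6) does not decrease. It is thus enough to bound it when $x=y\le0$. In that case $B$, $D$ and the pair $(A,C)$ are independent, and $\operatorname{Cov}(A,C)\le0$.

Condition on $G_0>0$, that is, on $B>-A$. Given $A$ as well, the events
$$\{G_1>0\}=\{B<A\}\qquad\text{and}\qquad\{G_2>0,\ G_3>0\}=\{C>|D|\}$$
are independent. The first has probability $\max\{0,\,2-1/F(A)\}$, where $F$ is the distribution function of $B$. This is nondecreasing in $A$. The probability of the second is nonincreasing in $A$, because $\operatorname{Cov}(A,C)\le0$. By Chebyshev's association inequality, the two events are nonpositively correlated given $G_0>0$. That is,
$$\nu(+,+,+,+)\ \le\ \frac{1+\sigma_{01}}2\cdot\frac{1+\sigma_{23}+2s(y)}4 .$$
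By (2), $8\nu(+,-,+,-)=8\nu(+,+,+,+)-2(\sigma_{01}+\sigma_{23}+2s(y))$. Substituting in (6), we obtain
$$8m\ \le\ (1+\sigma_{01})\big(1+\sigma_{23}+2s(y)\big)-(1+\sigma_{01})\big(\sigma_{01}+\sigma_{23}+2s(y)\big)=1-\sigma_{01}^2 .\qquad\square$$

## B Proofs of Lemmas 4.3 and 4.5

The function $\kappa(t)=t^2/6+\cdots$ has a power series in $t^2$ with nonnegative coefficients. Since $\kappa(t)=\theta/\sin\theta-1$ with $\theta=\pi s(t)/2$, the same is true of its series in $s(t)^2$. We use the values
$$0.1821<\kappa(\tfrac56)<0.1822,\qquad0.6271<s(\tfrac56)<0.6272,\qquad\kappa(1)<0.571 .$$
It follows that, on $[0,1]$,
$$\tfrac16t^2\le\kappa(t)\le0.571\,s(t)^2\le0.571\,t^2,\qquad\text{and}\qquad\kappa(t)\le0.263\,t^2\ \text{ if }t\le\tfrac56 .$$

**Proof of Lemma 4.3:** Let $t_1\ge t_2\ge t_3\ge t_4$ be the cycle that maximizes $\sum s(t_i)$. If this sum is not positive, then (i) follows from (3), since $M\ge aR$. Otherwise, for every $\lambda\ge0$,
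$$8P\le1-M^2+4\lambda\delta+\sum_{i=1}^4h_\lambda(t_i).\tag{7}$$

Suppose first that $t_2>\frac56$, and let $\lambda\in[\frac74,\frac94]$. For $t\in\{t_1,t_2\}$ put $\eta=1-s(t)<0.373$. Then $1-t=1-\cos(\pi\eta/2)\le\pi^2\eta^2/8$, so
$$2\lambda(1-t)\le5.56\,\eta^2\le\eta(2+\eta).$$
This rearranges to $2h_\lambda(t)\le s(t)^2+3-2\lambda$. As $s(t)^2\le M^2$, (7) gives (ii).

Suppose now that $t_2\le\frac56$. We claim that, for some $\lambda\in[0,\frac74]$,
$$\sum_ih_\lambda(t_i)\le2(M-aR).\tag{8}$$
If $t_2\le0$, take $\lambda=2a$. Then $h_\lambda$ is odd and increasing, and (8) is immediate.

If $t_2>0$, let $t_*=\min\{R,\frac56\}$, $\kappa_*=\kappa(t_*)$ and $\lambda=2a(1+\kappa_*)<\frac74$. Then $h_\lambda(t)=2at(\kappa(t)-\kappa_*)$. This is nonpositive on $[0,t_*]$, so $h_\lambda(t_2)\le0$. By convexity,
$$h_\lambda(t_1)\le h_\lambda(R)=2(M-aR)-2a\kappa_*R .$$
For $0\le v\le1$,
$$h_\lambda(-v)\le2a\Big(\kappa_*v-\frac{v^3}6\Big)\le\frac43a\kappa_*\sqrt{2\kappa_*}\le a\kappa_*t_*,$$
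because $\kappa_*\le\frac9{32}t_*^2$. Hence $h_\lambda(t_3)$ and $h_\lambda(t_4)$ are each at most $a\kappa_*R$, and (8) follows.

To deduce (i) from (7) and (8), it remains to show that
$$M^2-2(M-aR)\ge(2a-1)R^2,$$
as $2a-1>0.273$. Write $R=\cos\theta$, so that $M=1-a\theta$. For $R<1$ the inequality becomes
$$\frac{a^2\theta^2}{1-R}\ \ge\ 1-(2a-1)R .$$
The left-hand side is convex in $R$, since $\theta^2=4\arcsin^2\sqrt{(1-R)/2}$ has a power series in $1-R$ with nonnegative coefficients. The right-hand side is its tangent at $R=0$. The case $R=1$ follows by continuity. $\square$

**Proof of Lemma 4.5:** Put $\sigma=s(r)\le M$ and $x_i=|\sigma_{0i}|/\sigma$. We begin with some bounds on $Y$.

The function $\frac{\sin\theta}\theta=\int_0^1\cos(t\theta)\,dt$ is convex in $\theta^2$ for $|\theta|\le\pi/2$. Hence $q_i\le(1-x_i^2)+x_i^2q_1$, that is, $\omega_i\le1-x_i^2$. On $[0,1]$ we have $x(1-x^2)\le0.385$ and $x-x^2-x^3\le\frac5{27}$. Thus $\omega_i|\sigma_{0i}|\le0.385\sigma$, and
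$$\omega_2(\sigma_{23}+\sigma_{02})\le(1-x_2^2)(M+x_2\sigma)\le M+\tfrac5{27}\sigma .$$
Using also $\omega_2\le\omega_3$, we obtain
$$Y\le M+0.571\sigma,\tag{9}$$
$$Y\le1-x_j^2+0.385\sigma\qquad\text{if }j\in\{2,3\}\text{ and }u_j\le0 .\tag{10}$$
We break the proof into three cases.

**Case 1: $r\le\frac56$.** Suppose that (i) of Lemma 4.3 holds. By (9), $\kappa Y\le0.263\,r^2(M+0.571\sigma)$. It is enough to show that $r^2(M+0.571\sigma)\le R^2$, as this leaves a slack of $0.01R^2\ge r^2/200$.

If $R\le\frac56$, then $M+0.571\sigma<1$, and we are done. If $R\ge\frac56$, then
$$r^2(M+0.571\sigma)\le\tfrac{25}{36}\big(s(R)+0.359\big)\le\tfrac53R-\tfrac{25}{36}\le R^2 .$$
The middle inequality holds at $R=\frac56$ and at $R=1$, and hence in between, by convexity.

Suppose that (ii) holds. Since $t_2>\frac56\ge r$, the entries $t_3,t_4$ are $u_i,u_j$, where we may assume that $j\in\{2,3\}$. Take $\lambda=\frac74(1+\kappa)<\frac94$. By (4),
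$$h_\lambda(u_i)\le\tfrac14+\tfrac{21}{16}\kappa,\qquad h_\lambda(u_j)=h_{7/4}(u_j)-\tfrac74\kappa u_j\le\tfrac14-\tfrac74\kappa u_j .$$
Therefore
$$8P-1+\kappa Y\le7(1+\kappa)\delta-\kappa\big(\tfrac{35}{16}+\tfrac74u_j-Y\big).$$
If $u_j\ge0$, then $Y\le1.36$ by (9). If $u_j=-v<0$, then $x_j\ge av/\sigma\ge v$, and (10) gives
$$Y+\tfrac74v\le1-v^2+\tfrac74v+0.242\le2.01 .$$
In either case the slack is at least $0.17\kappa\ge r^2/200$.

**Case 2: $u_1>\frac56$.** We have $u_1+u_2+\rho_{13}+\rho_{23}\le4\delta$, and a triangle inequality gives $\rho_{13}\ge u_1+u_3-1$. Hence $u_2+u_3+\rho_{23}\le4\delta-\frac23$. By (4), $s(t)\le\frac18+\frac78t$, so $L\le\frac72\delta$. The first expression for $Y$ now gives $Y\le\frac72\delta+0.385$.

If (i) holds, we are done, since $0.385\kappa\le0.22r^2$. If (ii) holds, take $\lambda=\frac74+\frac78\kappa<\frac94$. By (4),
$$8P-1\le\big(7+\tfrac72\kappa\big)\delta-\tfrac7{16}\kappa .$$
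The slack is at least $(\frac7{16}-0.385)\kappa>\frac1{200}$.

**Case 3: $u_1<-\frac56$.** Since $(u_2+\rho_{12})+(u_3+\rho_{13})\le4\delta$, there is a $j\in\{2,3\}$ for which $u=u_j$ and $t=\rho_{1j}$ satisfy $u+t\le2\delta$. We have
$$8P\le8\Pr[S_0=S_1=S_j]=2-2\sigma+2\big(s(u)+s(t)\big).$$
Also $7(1+\kappa)\delta\ge8.2\,\delta\ge4.1\max\{0,u+t\}$. It is therefore enough to prove that
$$\Delta+\kappa Y\le2\sigma-1.005,\qquad\text{where }\Delta=2\big(s(u)+s(t)\big)-4.1\max\{0,u+t\}.\tag{11}$$

**Claim B.1** *(a) If $-0.8\le u\le0.95$, then $\Delta\le0$. (b) If $u<-0.8$, then $\Delta\le2(\sigma-0.59)$. (c) In all cases, $\Delta\le\frac14$.*

**Proof:** We may assume that $u+t>0$, as otherwise $\Delta\le0$. Then $\Delta=\int_{-u}^t(2s'-4.1)$.

The integrand is negative on $[-0.95,0.8]$. The function $t\mapsto\int_{0.8}^t(2s'-4.1)$ is convex on $[0.8,1]$, and it is nonpositive at both ends because $s(0.8)>0.59$. It is thus nonpositive throughout. This proves (a).

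For (b), note that $4s'\ge4.1$ on $[0.8,1)$. Hence
$$\Delta\le\int_{0.8}^{|u|}(4.1-2s')\le\int_{0.8}^{|u|}2s'\le2(\sigma-0.59).$$

For (c), write $\arcsin u=\phi+\psi$ and $\arcsin t=\phi-\psi$, where $\phi>0$ and $|\psi|\le\frac\pi2-\phi$. Then $u+t=2\sin\phi\cos\psi\ge2\sin^2\phi$, so $\Delta\le4a\phi-8\sin^2\phi$. This is nonpositive for $\phi\ge\frac\pi4$. For $\phi\le\frac\pi4$ we have $4a\phi\le2\sqrt2\sin\phi\le8\sin^2\phi+\frac14$. $\square$

We now verify (11). Each bound on $\kappa Y$ below is increasing and convex in $\sigma$, so it is enough to check it at endpoints.

* Let $-0.8\le u\le0.95$. Then $\Delta\le0$, and $\kappa Y\le\kappa(1+0.571\sigma)$ by (9). At $\sigma=s(\frac56)$ this is less than $0.248$, while $2\sigma-1.005>0.249$. At $\sigma=1$ it is less than $0.9$.

* Let $u<-0.8$. Then $x_j\ge0.59/\sigma$, and (10) gives
$$\kappa Y\le0.571\,(\sigma^2-0.348+0.385\sigma^3).$$
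This is less than $0.175$ at $\sigma=0.715$, and less than $0.6$ at $\sigma=1$. For $\sigma\le0.715$, (11) follows from Claim B.1(b). For $\sigma\ge0.715$ we get $\kappa Y\le2\sigma-1.255$, and (11) follows from Claim B.1(c).

* Let $u>0.95$. Then $\sigma\ge|\sigma_{02}|\ge s(u)>0.79$. Since $Y\le2(1-x_2^2)+0.385\sigma$, we get
$$\kappa Y\le0.571\,(2\sigma^2-1.248+0.385\sigma^3).$$
This is less than $0.11$ at $\sigma=0.79$, and less than $0.65$ at $\sigma=1$. Again $\kappa Y\le2\sigma-1.255$, and Claim B.1(c) gives (11).

This completes Case 3, and with it the proof of Lemma 4.5. $\square$
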